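# Sharp Thresholds for Local Search on Random Instances of the k-Cardinality Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Ehrgott proved that their Tree-Local-Search (TLS) solves the node-weighted $k$-cardinality tree problem from every starting solution if the weights are distinct and the graph has a single trough. We determine how far this guarantee extends on the random graph $G(n,p)$ with node weights $1,\dots,n$, where $p\to0$, $np\to\infty$, $k\to\infty$ and $k\le n/2$. Such a graph has about $1/p$ troughs.

Let $\beta=p^{-1}\ln(np)$. We prove that TLS has a sharp threshold at $k=(2+\sqrt2)\beta$. Above it, with high probability, every start leads to an asymptotically optimal tree. Below it, some start leads to a tree of asymptotically the largest possible weight. A stronger subroutine for rearranging the edges of the tree lowers the threshold to $2\beta$, and no such subroutine does better. We also find the sharp thresholds of both algorithms for exact optimality. Finally, for $p\le n^{-1/2}$ and fixed $r$, even arbitrary exchanges of $r$ nodes leave local minima with unbounded approximation ratio at $k=\lfloor\beta/(6r+4)\rfloor$.

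## 1 Introduction and Mathematical Formulation

### 1.1 The Problem

Let $G=(V,E)$ be a graph with node weights $w$. The node-weighted $k$-cardinality tree problem asks for a subtree with exactly $k$ edges and least total weight. The weight depends only on the node set. We therefore call $S\subseteq V$ a *solution* if $|S|=k+1$ and $G[S]$ is connected, and write

$$\mathrm{OPT}=\min\{w(S): S\text{ is a solution}\}.\tag{1}$$

Throughout, $V=\{1,\dots,n\}$ and $w(v)=v$. We put $[x]=\{1,\dots,\lfloor x\rfloor\}$ and denote by $G_x$ the subgraph induced by $[x]$. The set of nodes outside $S$ with a neighbour in $S$ is $N(S)$.

### 1.2 NP-Hardness and Algorithms

The problem is NP-hard with node weights [10], even on grids [12], and so is its edge-weighted version [8]. Large instances are usually treated by metaheuristics. These include genetic algorithms and tabu search [4, 5] and variable neighbourhood search [6]. The evidence for their quality is mostly experimental.

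### 1.3 Local Search and Troughs

An exception is a theorem of Blum and Ehrgott [5]. A *leaf swap* deletes a leaf of the current tree and attaches a node to what remains. Their algorithm TLS makes improving leaf swaps. When there is none, it calls the Edge-Permutation-Algorithm (EPA), which builds another tree on the same nodes. TLS stops if this tree has no improving swap either.

For distinct weights, a *trough* is a node without a lighter neighbour. By [5, Theorem 4], TLS reaches an optimum from every start if there is only one trough. Blum and Ehrgott also suggest the number of troughs as the reason why their dense random instances were easier than their sparse ones.

### 1.4 Random Instances

We ask how far that theorem extends when $G=G(n,p)$. Put

$$\tau=1/p,\qquad d=np,\qquad \beta=\tau\ln d .$$

From Section 3 on we always assume

$$p\to0,\qquad d\to\infty,\qquad k\to\infty,\qquad k\le n/2,\tag{2}$$

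and $\varepsilon\in(0,1)$ is fixed. "With high probability" (w.h.p.) means with probability tending to 1. The graph has $(1+o(1))\tau$ troughs w.h.p. We prove that the following statements hold w.h.p.

- If $k\ge(2+\sqrt2+\varepsilon)\beta$, every output of TLS has weight $(1+o(1))\mathrm{OPT}$. If $k\le(2+\sqrt2-\varepsilon)\beta$, some output has weight $(1-o(1))kn$, although $\mathrm{OPT}=o(kn)$.
- A variant TLS\* has the same behaviour with $2$ in place of $2+\sqrt2$. No replacement for EPA that keeps the node set gives a smaller constant.
- Exact optimality from every start has the sharp threshold $\max\{c\beta,\tau\ln\tau\}$, with $c=2+\sqrt2$ for TLS and $c=2$ for TLS\*.
- Let $r$ be fixed, $k/\tau\to\infty$ and $k\le\tau\min\{\ln d,\ln\tau\}/(6r+4)$. Then some solution of weight at least $e^{k/\tau}\mathrm{OPT}$ cannot be improved by exchanging at most $r$ nodes.

Thus local search can fail badly even when the number of troughs is $o(k)$.

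We know of no earlier analysis of these local minima on random graphs. Aldous [2] studied optimal light trees under random edge weights, and a threshold for a different local search, for spanning trees, appears in [1]. Our constructions use the theorem of Draganić, Glock and Krivelevich [7] on induced cycles. They also use Frieze's method [9] of combining a weak second moment bound with concentration, which was applied to induced forests in [7]. The constant $2+\sqrt2$ also occurs in the zero forcing number of random graphs [11], where it comes from a different triangular pattern of non-edges.

Section 2 describes the local minima in graphs with $t$ troughs, and Section 3 derives the positive results. Sections 4 and 5 contain the matching lower bounds. Section 6 treats exact optimality and arbitrary exchanges.

## 2 The Structure of Local Minima

In this section $G$ is any graph on $V$ with $t$ troughs, and $k\ge1$. We first restate EPA. The symbol $I_V$ in [5, Algorithm 3.1] is read as adjacency in $G$.

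- **INPUT:** A solution $S$
- Insert the lightest node of $S$, the *root*
- **WHILE** some node of $S$ is not inserted **DO**
  - Call a node of $S$ *available* if it is not inserted and has an inserted neighbour
  - Insert the lightest available node and join it to its lightest inserted neighbour, its *parent*
- **OUTPUT:** A rooted spanning tree $T(S)$ of $G[S]$

Algorithm 2.1: The Edge-Permutation-Algorithm of Blum and Ehrgott

**Definition 1** *Let $1\le r\le k$. A solution $S$ is*

- ***EP-stable*** *if $T(S)$ has no improving leaf swap;*
- ***$r$-prune-stable*** *if no lighter solution contains a connected subset of $S$ with at least $k+1-r$ nodes;*
- ***$r$-exchange-stable*** *if no lighter solution shares at least $k+1-r$ nodes with $S$.*

Each property implies the preceding one. The possible outputs of TLS are exactly the EP-stable solutions, since TLS started at $T(S)$ stops at once if $S$ is EP-stable.

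A solution is 1-prune-stable if and only if none of its spanning trees has an improving leaf swap. Such a solution stops TLS whatever rule is used to rearrange the edges. Let TLS\* be the variant that, in place of EPA, tries each non-cut node of $G[S]$ as a leaf. Its possible outputs are exactly the 1-prune-stable solutions. Each swap lowers the weight by at least 1, so both algorithms run in polynomial time.

Fix an EP-stable solution $S$. Let $\lambda=\min N(S)$, with $\lambda=n+1$ if $N(S)$ is empty. The nodes of $G$ below $\lambda$ are *light*, and the nodes of $S$ above $\lambda$ are *heavy*. The components of $G_{\lambda-1}$ are the *light components*. A light component that meets $S$ or is adjacent to $S$ is contained in $S$.

Let $\kappa$ be the number of light components in $S$ that do not contain the root. Let $\iota=1$ if $\lambda\le n$ and $\lambda$ has no light neighbour in $S$, and $\iota=0$ otherwise. Put $\ell=\kappa+\iota$. Finally, let $F$ be the rooted forest induced in $T(S)$ by the heavy nodes. An *end* is a node without a child in $F$.

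**Lemma 1** *We have $\ell\le t$. The forest $F$ has at most $\ell$ ends, and at most $2\ell$ heavy nodes have a light neighbour.*

**Proof:**

A heavy leaf of $T(S)$ can be swapped for $\lambda$ unless it is the only neighbour of $\lambda$ in $S$. So at most $\iota$ leaves are heavy. As $T(S)$ has at least two leaves, $S$ contains a light node, and the root is light. The lightest node of each light component is a trough. Hence $\kappa\le t-1$ and $\ell\le t$.

No light node is available when a heavy node $v$ is chosen. At that moment each light component is either completely inserted, or has no inserted node and no inserted neighbour. Suppose that $v$ has a light neighbour that is inserted later. Then the component of this neighbour avoids the root, and $v$ is the first inserted node adjacent to it. This happens for at most $\kappa$ heavy nodes. An end has a light child or is a leaf of $T(S)$, so there are at most $\kappa+\iota$ ends.

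A heavy node with an earlier light neighbour has a light parent, so it is the root of a component of $F$. Each component contains an end, so there are at most $\ell$ such nodes. □

For $t=1$ we get $\ell=0$ and $S=[k+1]$, which is the optimality statement of [5, Theorem 4].

We use two consequences of the bound on the number of ends. An *antichain* of $F$, that is, a set in which no node is an ancestor of another, has at most $t$ nodes. Also, any set $A$ of heavy nodes has at most $|A|+t$ children in $F$.

**Definition 2** *Take the first $qb$ heavy nodes inserted by EPA. Divide them into $q$* ***blocks*** *of $b$ nodes that are consecutive in insertion order. Divide them also into $q$* ***classes*** *of $b$ nodes that are consecutive in weight. Such a node is* ***quiet*** *if at most one of its neighbours lies both in an earlier block and in another class.*

**Lemma 2** *Every block contains at least $(b-(q+2)t)/2$ quiet nodes. If $S$ is 1-prune-stable, all but $13t$ of the $qb$ nodes are quiet.*

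**Proof:**

Fix a block $I$. Let $R$ consist of its nodes with a neighbour in an earlier block. The nodes of $I\setminus R$ are quiet. All nodes of $R$ are available when $I$ begins, so they are inserted in increasing order of weight. We distinguish the nodes $v\in R$ by their parent $\pi(v)$.

1. $\pi(v)\notin I$. These nodes form an antichain of $F$, so there are at most $t$.
2. $\pi(v)\in I\setminus R$. There are at most $|I\setminus R|+t$ such nodes.
3. $\pi(v)\in R$, in another class than $v$. Suppose that $v,v'$ are of this kind, lie in one class, and $v$ is a proper ancestor of $v'$. Then $v\le\pi(v')<v'$, so $\pi(v')$ lies in that class too, a contradiction. Each class thus contributes an antichain, and there are at most $qt$ such nodes.
4. $\pi(v)\in R$, in the class of $v$. A neighbour $u$ of $v$ in an earlier block satisfies $u>\pi(v)$. If $u<v$, it lies in the class of $v$. At most one such $u$ exceeds $v$, since $v$ would have been inserted before a second one. So $v$ is quiet.

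If $I$ has $Q$ quiet nodes, it follows that $b-Q\le Q+(q+2)t$.

Now let $S$ be 1-prune-stable. A heavy non-cut node of $G[S]$ must be the only neighbour of $\lambda$ in $S$. Let $\Sigma$ consist of the heavy nodes that are non-cut nodes, have a light neighbour, or have at least two children in $F$. Then $|\Sigma|\le1+2t+t\le4t$. Together with their parents and children in $F$, these are at most $13t$ nodes.

Let $v$ be any other heavy node. Suppose that an edge of $G[S]$ at $v$ is not in $T(S)$. It closes a cycle with $T(S)$. The tree neighbour of $v$ on this cycle is heavy and not in $\Sigma$, so it has degree 2 in $T(S)$. It is therefore a non-cut node, a contradiction. Hence the only earlier neighbour of $v$ is its parent, and $v$ is quiet. □

## 3 Optimality above the Threshold

From now on $G=G(n,p)$ and (2) holds. We begin with two standard facts.

**Lemma 3**

*(a) W.h.p. $G$ has $(1+o(1))\tau$ troughs.*

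*(b) Let $j\le n$ and $jp\to\infty$, and fix $\delta>0$. W.h.p. any two disjoint subsets of $[j]$ with at least $\delta j$ nodes each are joined by an edge. In that case every $A\subseteq[j]$ with $|A|\ge3\delta j$ induces a component with more than $|A|-\delta j$ nodes.*

**Proof:**

Node $v$ is a trough with probability $(1-p)^{v-1}$, and these events are independent. This gives (a). The first claim of (b) fails with probability at most $4^je^{-p\delta^2j^2}=o(1)$.

If all components of $G[A]$ had fewer than $\delta j$ nodes, a union of them would have size in $[\delta j,2\delta j)$ and no edge to the rest of $A$. So some component has at least $\delta j$ nodes, and fewer than $\delta j$ nodes of $A$ lie outside it. □

In particular, $G_j$ has a component with $(1-o(1))j$ nodes. Since always $\mathrm{OPT}\ge k^2/2$, we obtain w.h.p.

$$\mathrm{OPT}=(1+o(1))k^2/2\ \text{ if }k/\tau\to\infty,\qquad \mathrm{OPT}=o(kn)\ \text{ if }k=O(\beta).\tag{3}$$

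In the rest of this section, either *stable* means EP-stable and $c=2+\sqrt2$, or it means 1-prune-stable and $c=2$.

**Lemma 4** *Fix $x\in[0,1]$ and $h>c(1-x)$. W.h.p. no stable solution has both $\lambda>x\beta$ and at least $h\beta$ heavy nodes.*

**Proof:**

Let $q$ be a large constant, $b=\lfloor h\beta/q\rfloor$ and $a=\lfloor(1/2-1/q)b\rfloor$. We may assume $t\le2\tau=o(b)$. Given such a solution, we use Lemmas 1 and 2 to select a set $U$ of heavy nodes without light neighbours.

- For $c=2$, take a set $Y_i$ of $2a$ quiet nodes from each block $i$.
- For $c=2+\sqrt2$, take a set $Y_i$ of $a$ quiet nodes from each block $i$. Take also a set $X_i$ of $a$ further nodes from each block $i\le\gamma q$, where $\gamma=\sqrt2-1$.

Call a pair $u,v\in U$ *designated* if $v$ lies in some $Y_i$ and $u$ lies in an earlier block and another class. At most $qb^2$ pairs lie within a class. In the second case we therefore have $|U|=(1+\gamma+O(1/q))qa$, and the number of designated pairs is at least

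$$\Big(\tfrac12+\gamma-\tfrac{\gamma^2}{2}-O(1/q)\Big)(qa)^2 .$$

Now $(\frac12+\gamma-\frac{\gamma^2}{2})/(1+\gamma)=2-\sqrt2=2/c$ and $qa=(\frac12-O(1/q))h\beta$. So the number of designated pairs is at least

$$\big(h/c-O(1/q)\big)\beta|U|.\tag{4}$$

In the first case there are $(\frac12-O(1/q))|U|^2$ designated pairs, and (4) holds as well.

Label each node of $U$ by its block, its class and its type $X$ or $Y$. The size of $U$ is a prescribed number of order $\beta$. Hence there are at most $\binom n{|U|}(2q^2)^{|U|}\le d^{|U|}$ labelled sets.

Fix one that avoids $[x\beta]$ and satisfies (4). If $v\in Y_i$ is the later node of $m$ designated pairs, at most one of them may be an edge. This has probability at most $(1+mp)(1-p)^{m-1}=O(\ln d)\,e^{-pm}$. In addition, each node of $U$ must have no neighbour in $[x\beta]$, which has probability $O(d^{-x})$. These conditions concern disjoint sets of pairs. So the expected number of labelled sets satisfying them is at most

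$$\big(d^{\,1-x-h/c+O(1/q)+o(1)}\big)^{|U|}.$$

This tends to 0 if $q$ is large enough. □

**Theorem 1** *Assume (2) and $k\ge(c+\varepsilon)\beta$. Then w.h.p. every stable solution has weight $(1+o(1))\mathrm{OPT}$. If also $k\ge(1+\varepsilon)\tau\ln\tau$, then w.h.p. $[k+1]$ is the only stable solution.*

**Proof:**

Let $\delta$ be small in terms of $\varepsilon$, with $1/\delta$ an integer. Apply Lemma 4 for $x=0,\delta,\dots,1$ with $h=c(1-x)+\delta$. Given a stable $S$, take the largest of these $x$ with $\lambda>x\beta$. If $x<1$, then

$$k+1<(x+\delta)\beta+(c(1-x)+\delta)\beta\le(c+2\delta)\beta,$$

a contradiction. So $S$ has fewer than $\delta\beta$ heavy nodes and more than $(1-\delta)k$ light nodes. In particular $\lambda>j:=\lfloor(1-\delta)k\rfloor$.

Let $C$ be the largest component of $G_j$, and let $Z$ be the set of nodes of $G$ without a neighbour in $C$. On the event of Lemma 3(b), for every $v$ the largest component of $G_j-v$ lies in $C$ and has at least $(1-3\delta)k$ nodes. That component does not depend on the edges at $v$. So the probability that the event holds and $v\in Z$ is at most

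$$\theta=e^{-(1-3\delta)kp}\le d^{-2}.$$

By Markov's inequality, w.h.p. $|Z|\le nd^{-2}\ln d=\beta/d$.

Thus $S$ has a light node outside $Z$. It follows that $S$ contains $C$ and all light nodes outside $Z$, and that these lie in one light component. Therefore

$$\lambda\le k+2+|Z|,\qquad \ell\le|Z\cap[\lambda]|.$$

A heavy node has a light neighbour or lies in $Z$. By Lemma 1 there are at most $3|Z|$ heavy nodes. Since $n|Z|\le\tau\beta=o(k^2)$, we get

$$w(S)\le\lambda^2/2+3n|Z|=(1+o(1))k^2/2 .$$

If also $kp\ge(1+\varepsilon)\ln\tau$, then $2k\theta\le2\tau e^{-(1-4\delta)kp}\to0$. So w.h.p. $Z\cap[2k]=\emptyset$. Then $\ell=0$, the forest $F$ is empty, and $S=[\lambda-1]=[k+1]$. □

## 4 A Lower Bound for All Edge Permutations

An induced path has only one spanning tree, so it cannot be rearranged. We construct one with light ends, a very heavy interior and no light neighbours. We use the following result.

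> **Induced cycles** [7]. If $p\to0$ and $np\to\infty$, then w.h.p. the longest induced cycle of $G(n,p)$ has $(2+o(1))p^{-1}\ln(np)$ nodes.

Write $\Lambda=[\tau]$.

**Lemma 5** *Let $1\le r\le\ln\tau/(3\ln\ln\tau)$ and $2r+3\le s\le(2-\varepsilon)\beta$. Fix $U\subseteq V\setminus\Lambda$ with $|U|\ge n/\ln d$. W.h.p. there is an induced path $P$ with $s$ nodes such that*

- *its first $r$ and last $r$ nodes have weight at most $\tau/(2r)$,*
- *its other nodes lie in $U$, and*
- *$N(P)\cap\Lambda=\emptyset$.*

**Proof:**

A *tail* is a component of $G_\tau$ that is a path with $r$ nodes, all in $[\tau/(2r)]$. The number $X$ of tails satisfies

$$\mathbb EX\ge\tfrac12\Big(\frac{\tau}{3r}\Big)^rp^{r-1}(1-p)^{r\tau}\ge\frac{\tau}{2(9r)^r}\ge\tau^{2/3-o(1)}$$

and $\mathbb EX(X-1)\le(1-p)^{-r^2}(\mathbb EX)^2$. By Chebyshev's inequality, w.h.p. $X\ge\tau^{0.6}$. Mark one end node of each tail, and divide the tails evenly into two types.

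Divide $U$ evenly into $U_1$ and $U_2$. A *tip* is a node of $U_1$ whose only neighbour in $\Lambda$ is a marked node. It has the type of that tail. The number of tips of each type is binomial with mean $\Omega(\tau^{0.6}d/\ln d)$. So w.h.p. we can choose $M=\lceil\beta^{0.55}\rceil$ tips of each type.

Next we thin $U_2$ so that edges to the chosen tips become rare. Let $K=\lfloor(2-\varepsilon/2)\beta\rfloor$, and define $\vartheta\in(0,1)$ by

$$\frac{p\vartheta}{1-p+p\vartheta}=\frac1K .$$

Discard the nodes of $U_2$ with a neighbour in $\Lambda$. Keep each remaining node independently with probability $\vartheta^i$, where $i$ is its number of neighbours among the chosen tips. A node is kept with probability at least $(1-p)^{\tau+2M}=d^{-o(1)}$. So w.h.p. the set $U'$ of kept nodes has size $nd^{-o(1)}$.

Given $U'$, pairs inside $U'$ are edges with probability $p$, and pairs between $U'$ and the chosen tips are edges with probability $1/K$, all independently. By [7], w.h.p. $G[U']$ has an induced path $u_1,\dots,u_K$. We choose it by looking only at $G[U']$.

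Put $s'=s-2r-2$. Call a pair of chosen tips of types 1 and 2 *good* if they are non-adjacent and, for some $i$, their only neighbours on this path are $u_i$ and $u_{i+s'-1}$ respectively. A pair is good with probability

$$(1-p)(K-s'+1)K^{-2}(1-1/K)^{2K-2}=\Theta(1/K).$$

Disjoint pairs are independent. Two pairs with one common tip are both good with probability $O(K^{-2})$. As $M^2/K\to\infty$, Chebyshev's inequality gives a good pair w.h.p. Its two tips, their tails and $u_i,\dots,u_{i+s'-1}$ form $P$. □

**Theorem 2** *Assume (2) and $k\le(2-\varepsilon)\beta$. Let $1\le r\le\ln\tau/(3\ln\ln\tau)$ and $r=o(k)$. Then w.h.p. there is an $r$-prune-stable solution of weight $(1-o(1))kn$.*

**Proof:**

Apply Lemma 5 with $s=k+1$ and with $U$ the set of the $\lceil n/\ln d\rceil$ heaviest nodes. The path $P$ has the stated weight.

A connected subset of $P$ with at least $k+1-r$ nodes omits at most $r$ nodes, all in the tails. Their total weight is at most $\tau/2$. Any other solution containing this subset contains a node of $N(P)$, whose weight exceeds $\tau$. It is therefore heavier than $P$. □

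## 5 A Lower Bound for Tree-Local-Search (TLS)

To pass $2\beta$ we attach many paths whose weights oscillate with growing amplitude. Their heavier nodes may have many additional edges, none of which EPA will use. The next lemma supplies the paths.

Let $V_1,\dots,V_L$ be disjoint sets of $N$ nodes each. Declare some pairs of nodes *forbidden*, in a way that depends only on the sets containing the two nodes. A *leg* is a path $v_1,\dots,v_L$ of $G$ with $v_i\in V_i$. A family of disjoint legs is *clean* if no forbidden pair of its nodes is an edge, apart from the edges of the legs.

**Lemma 6** *Let $L=d^{o(1)}$, $Np=d^{1-o(1)}$ and $1\le M\le\tau$, and fix $\eta\in(0,1)$. Suppose that every set $A\subseteq\bigcup V_i$ with at most $M$ nodes in each $V_i$ contains at most $(1-\eta)\beta|A|$ forbidden pairs. Then w.h.p. there is a clean family of at least $(1-\eta)M$ legs.*

**Proof:**

Let $Y$ count the clean ordered families of $M$ legs. Every candidate family occurs and is clean with the same probability $\rho$. Suppose that two candidates share the node set $A$ and $f$ leg edges. Then both occur and are clean with probability at most

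$$\rho^2p^{-f}(1-p)^{-(1-\eta)\beta|A|}\le\rho^2p^{-f}d^{(1-\eta/2)|A|}.$$

Fix the first candidate and choose the second uniformly. Their intersection is a collection of disjoint subpaths of the first. The second contains given subpaths with $j_1,\dots,j_m$ nodes with probability at most $\prod_iM(N-M)^{-j_i}$. Moreover $|A|=\sum j_i$ and $f=\sum(j_i-1)$. So a subpath with $j$ nodes contributes a factor at most $Mp\,\zeta^j\le\zeta^j$, where

$$\zeta=\frac{d^{1-\eta/2}}{(N-M)p}\le d^{-\eta/3}.$$

There are at most $ML$ subpaths of each length. Summing over all collections gives

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\exp\Big(ML\sum_{j\ge1}\zeta^j\Big)\le\exp\big(Md^{-\eta/4}\big).$$

The largest size $X$ of a clean family thus satisfies $\Pr(X\ge M)\ge\exp(-Md^{-\eta/4})$. If $M\le d^{\eta/8}$, we are done.

Otherwise we use Talagrand's inequality [3, Theorem 7.7.1]. Let $X$ be a function of independent coordinates that changes by at most 1 when one coordinate changes. If $X\ge M$ can always be certified by at most $m$ coordinates, then

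$$\Pr(X\le M-z\sqrt m)\,\Pr(X\ge M)\le e^{-z^2/4}\qquad(z\ge0).$$

We take one coordinate for each node, namely its edges to lighter nodes. Changing it costs a clean family at most the leg through that node, and we may take $m=ML$. Hence

$$\Pr\big(X\le(1-\eta)M\big)\le\exp\Big(Md^{-\eta/4}-\frac{\eta^2M}{4L}\Big)\to0 .\qquad\square$$

**Theorem 3** *Assume (2) and $k\le(2+\sqrt2-\varepsilon)\beta$. Then w.h.p. there is an EP-stable solution of weight $(1-o(1))kn$.*

**Proof:**

By Theorem 2 we may assume $k>\beta$. Put

$$\omega=\sqrt{\min\{\tau,\ln d\}},\quad B=\lceil\omega\ln d\rceil,\quad M_0=\Big\lfloor\frac{k+1-\tau}{2B}\Big\rfloor,\quad s=k+1-2BM_0 .$$

Then $M_0\to\infty$, $M_0=o(\tau)$ and $\tau\le s<\tau+2B=o(\beta)$. Among the $O(n/\ln d)$ heaviest nodes choose intervals

$$U<Y_{B-1}<\dots<Y_1<X_1<\dots<X_B,\tag{5}$$

where $|U|=\lceil n/\ln d\rceil$ and the others have $\lceil n/(B\ln d)\rceil$ nodes each.

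*The spine and the terminals.* Expose $G[\Lambda\cup U]$. Let $P$ be a path with $s$ nodes given by Lemma 5 with $r=1$. A *terminal* is an isolated node of $G_\tau$ of weight more than $\tau/2$. The expected number of terminals is $(1+o(1))\tau/(2e)$, and by Chebyshev's inequality there are w.h.p. at least $\tau/6$.

Now expose the edges from the other intervals to $\Lambda\cup P$. We retain

- from $X_1$, the nodes with a neighbour on $P$ and none in $\Lambda$;
- from $X_B$, the nodes whose only neighbour in $\Lambda\cup P$ is a terminal;
- from all other $X_i$ and $Y_i$, the nodes without a neighbour in $\Lambda\cup P$.

Each node is retained with probability $d^{-o(1)}$. By Chernoff's bound, w.h.p. every interval retains at least $N=nd^{-o(1)}$ nodes. Replace each by its $N$ lightest retained nodes.

*The legs.* A leg visits $X_1,Y_1,X_2,\dots,Y_{B-1},X_B$ in this order. We forbid all pairs inside $\bigcup Y_j$, and all pairs between $X_i$ and $Y_j$ with $j\ge i-1$. Let $\eta$ be small in terms of $\varepsilon$, and put $M=\lceil(1+3\eta)M_0\rceil$ and $m=MB$.

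We check the hypothesis of Lemma 6. Take $a$ nodes from the sets $X_i$ and $b$ nodes from the sets $Y_j$, at most $M$ from each. Give the chosen nodes of $X_i$ distinct integers in $((i-1)M,iM]$, and do the same for $Y_i$. A forbidden pair with $X$-number $x$ and $Y$-number $y$ has $y>x-2M$. The number of pairs with $y\ge x$ is largest when the $X$-numbers are the first $a$ and the $Y$-numbers the last $b$ elements of $[m]$. So there are at most $\Phi+3M(a+b)$ forbidden pairs, where

$$\Phi=\tfrac12b^2+ab-\tfrac12\max\{0,a+b-m\}^2 .$$

We claim that

$$\Phi\le(2-\sqrt2)\,m\,(a+b).\tag{6}$$

If $a+b\le m$, then $\Phi\le(a+b)^2/2\le m(a+b)/2$. Otherwise $\Phi=m(a+b)-(a^2+m^2)/2$, and (6) follows from $b\le m$ and

$$a^2+m^2-2(\sqrt2-1)m(a+m)=\big(a-(\sqrt2-1)m\big)^2\ge0 .$$

Furthermore,

$$(2-\sqrt2)m+3M\le(1+3\eta+o(1))\frac{k}{2+\sqrt2}\le(1-\eta)\beta .$$

Lemma 6 therefore gives a clean family of $\lceil(1+\eta)M_0\rceil$ legs w.h.p. We choose it without looking at which terminals are adjacent to the nodes of $X_B$. The terminals of its legs are then independent and uniform. The expected number of coinciding pairs is $O(M_0^2/\tau)=o(M_0)$. So w.h.p. we find $M_0$ legs with distinct terminals.

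Let $S$ consist of $P$, these legs and their terminals. It is connected and has $s+2BM_0=k+1$ nodes. All but $M_0+2=o(k)$ of them have weight $(1-o(1))n$. By construction, $N(S)\cap\Lambda=\emptyset$.

*The run of EPA.* The root is an end node of $P$. By (5), EPA first inserts $P$ from one end to the other. Regard the terminals as $Y_B$, and call the nodes of one leg in $X_i$ and $Y_i$ a *couple of round $i$*. We show by induction that EPA continues couple by couple and round by round.

Suppose that exactly $P$, all couples of rounds below $i$, and some but not all couples of round $i$ are inserted. The neighbours in $S$ of a node of $Y_j$ are its partner in $X_j$ and nodes of later sets $X_{j'}$. So no $Y$-node is available. All remaining nodes of $S\cap X_i$ are available. By (5), one of them, say $x$, is inserted next.

For $i=1$ the parent of $x$ lies on $P$. For $i>1$ the inserted neighbours of $x$ are its predecessor in $Y_{i-1}$, nodes of $Y_j$ with $j<i-1$, and $X$-nodes. By (5), the predecessor is the lightest and becomes the parent. Now the partner of $x$ is the only available $Y$-node. It is inserted next, with parent $x$. This completes the induction.

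Thus all leaves of $T(S)$ are terminals or end nodes of $P$. They lie in $\Lambda$, whereas $N(S)\cap\Lambda=\emptyset$. Hence $S$ is EP-stable. □

## 6 Lower Bounds for Arbitrary Exchanges

A general exchange can delete a cut node and reconnect the pieces. The solutions of Sections 4 and 5 need not survive such moves, so we use a different construction. In this section $k/\tau\to\infty$, and $C$ is the largest component of $G_{k/2}$.

**Lemma 7** *W.h.p. every solution $S$ with $|S\cap[k]|\ge0.99k$ has a spanning tree with two leaves in $(0.9k,k]$. If neither leaf can be swapped for a lighter node, then $N(S)\cap[0.9k]=\emptyset$ and $C\subseteq S$.*

**Proof:**

Use Lemma 3(b) with $j=k$ and $\delta=0.01$. The set $S\cap[0.9k]$ induces a component $C'$ with more than $0.8k$ nodes. All but $0.02k+1$ nodes of $S$ have a neighbour in $C'$.

Take a spanning tree of $C'$, attach all its neighbours in $S$ directly, and extend the result to $S$. At most $0.02k+1$ nodes outside $C'$ get a child. As $S$ has at least $0.09k$ nodes in $(0.9k,k]$, two of them are leaves.

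Any node of $N(S)\cap[0.9k]$ could replace one of these two leaves. If there is no such node, then $S$ contains $C$, because it meets $C$. □

**Theorem 4** *Assume (2), $k/\tau\to\infty$ and $k\le(1-\varepsilon)\tau\ln\tau$. Then w.h.p. some 1-exchange-stable solution is not optimal.*

**Proof:**

We may assume $\varepsilon\le0.1$. Put $j=\lfloor(1+\varepsilon)k\rfloor$, and let $S$ be a lightest solution inside $[j]$. An improving exchange of one node stays inside $[j]$, so $S$ is 1-exchange-stable. By Lemma 3(b), $S$ exists and has weight $(1+o(1))k^2/2$. Hence all but $o(k)$ of its nodes lie in $[k]$, and Lemma 7 applies.

The expected number of nodes of $[\tau]$ that are isolated in $G_j$ is at least $\tau^{\varepsilon^2-o(1)}$. By Chebyshev's inequality there is such a node $z$ w.h.p. Since $kp\to\infty$, w.h.p. some $v\in(j,1.2k]$ is adjacent to both $z$ and $C$. Replace the two leaves of Lemma 7 by $v$ and $z$. This gives a solution and saves at least $1.8k-1.2k-\tau>0$. □

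Theorems 1 to 4 and (3) determine when the conclusion of [5, Theorem 4] holds.

**Corollary 1** *Assume (2). Let $k^*=\max\{c\beta,\tau\ln\tau\}$, with $c=2+\sqrt2$ for TLS and $c=2$ for TLS\*. If $k\ge(1+\varepsilon)k^*$, then w.h.p. the algorithm finds an optimal solution from every start. If $k\le(1-\varepsilon)k^*$, then w.h.p. it fails to do so from some start.*

Our last result concerns every neighbourhood that exchanges a bounded number of nodes.

**Theorem 5** *Assume (2) and fix $r\ge1$. Let $k/\tau\to\infty$ and $k\le\tau\min\{\ln d,\ln\tau\}/(6r+4)$. Then w.h.p. there is an $r$-exchange-stable solution of weight at least $e^{k/\tau}\mathrm{OPT}$.*

**Proof:**

Put $y=kp$, $g=3r+1$, $\mu=e^{-2y}$ and $W=\lfloor\tau e^{(g+1)y}\rfloor$. Then $2k\le W$ and $2W\le\min\{n,k^2\}$ for large $n$.

Let $J$ be the set of nodes of $[\tau]$ that are isolated in $G_{2k}$. By Chebyshev's inequality, w.h.p. $|J|=(1+o(1))\tau\mu$. A *centre* is a node of $(W,2W]$ with exactly $g$ neighbours in $J$, its *satellites*. Given $J$, the number of centres is binomial. W.h.p. it is $(1+o(1))\nu$, where $\nu=W\mu^g/g!$ tends to infinity and is $o(k)$.

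A rooted tree in $G$ is *cheap* if it has at least two nodes, its average weight is at most $2k$, and no node except possibly the root has a neighbour in $C$. We discard a centre $u$ if

1. $u$ has no neighbour in $C$;
2. a node $v\ne u$ with $v\le rk^2$ is adjacent to three of its satellites;
3. another centre is adjacent to one of its satellites; or
4. one of its satellites is adjacent to the root of a cheap tree that avoids $u$ and its satellites.

*Few centres are discarded.* Condition on a typical $G_{2k}$ and on the satellites of $u$. The first three events have probabilities at most $e^{-y/3}$, $O(k^2p^3)$ and $O(Wp\mu^{g-1})=O(e^{(3-g)y})$. All three tend to 0.

For the fourth event we work on the event of Lemma 3(b) with $j=4k$ and $\delta=0.001$. At least half the nodes of a cheap tree lie in $[4k]$, so such a tree has at most $k/10$ nodes. After deleting that many nodes and $g$ more from $G_{k/2}$, the largest remaining component lies in $C$ and has at least $k/3$ nodes. This component does not depend on the edges at the deleted nodes.

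Now condition only on $g$ given nodes belonging to $J$ and being adjacent to $u$. The expected number of such configurations is $O(\nu)$. There are at most $(2ki)^i/(i!)^2\le(2e^2k/i)^i$ sets of $i$ nodes with average weight at most $2k$. Each carries $i^{i-1}$ rooted trees. A tree as in the fourth event requires $i$ edges, counting the one to a satellite. It also requires that $i-1$ nodes have no neighbour in the component just described. The conditional probability is therefore at most

$$g\sum_{i\ge2}(2e^2y)^i\,e^{-(i-1)y/3}=o(1).$$

By Markov's inequality, the set $\Gamma$ of remaining centres has size $(1-o(1))\nu$ w.h.p.

*The solution.* Let $S$ be a lightest solution containing $\Gamma$. One candidate consists of $C$, $\Gamma$ and the lightest further neighbours of $C$. By Lemma 3(b), this shows that $w(S\setminus\Gamma)\le(1+o(1))k^2/2$. Hence every node of $S$ has weight at most $k^2$, and all but $o(k)$ lie in $[k]$. By Lemma 7, $S$ contains $C$ and all satellites of $\Gamma$.

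We claim that a satellite of $u\in\Gamma$ has no neighbour $x\ne u$ in $S$. Such an $x$ exceeds $2k$ and is not a centre. Let $Q$ be the set of nodes separated from $C$ in $G[S]-x$. No node of $Q$ has a neighbour in $C$, so $Q$ avoids $\Gamma$ and its satellites.

We have $|Q|+1\le k+1-|C|\le0.6k$, while at least $(1-o(1))k$ nodes of $[2k]\setminus S$ have a neighbour in $C$. So $Q\cup\{x\}$ can be replaced by such nodes. By the choice of $S$, its average weight is at most $2k$. In particular $Q\neq\emptyset$, and $Q\cup\{x\}$ carries a cheap tree with root $x$. Then $u$ would have been discarded. This proves the claim.

*Stability.* Suppose that a lighter solution arises by exchanging at most $r$ nodes. It must omit some $u\in\Gamma$, and each new node has weight at most $rk^2$. At least $g-r=2r+1$ satellites of $u$ remain, and by the claim each needs a new neighbour. But each of the at most $r$ new nodes is adjacent to at most two of them. Hence $S$ is $r$-exchange-stable.

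Finally, $w(S)\ge|\Gamma|W=(1-o(1))\tau^2e^{2y}/g!$, whereas $\mathrm{OPT}=(1+o(1))\tau^2y^2/2$ by (3). The ratio exceeds $e^y$ for large $n$. □

## 7 Conclusions

Under assumption (2), the guarantee of Blum and Ehrgott extends from graphs with one trough to random graphs with about $\tau$ troughs. Its sharp threshold is $\max\{(2+\sqrt2)\tau\ln d,\ \tau\ln\tau\}$. At $k=(2+\sqrt2)\tau\ln d$, the worst output of TLS changes from asymptotically the heaviest solution to asymptotically the lightest.

Changing the edge permutation can improve the constant to 2 and no further. For $p\le n^{-1/2}$, no neighbourhood exchanging a bounded number of nodes lowers the threshold for asymptotic optimality by more than a constant factor.

Our lower bounds concern the worst starting solution. They do not describe TLS from a random or greedy start, or the uphill moves of tabu search. The sharp threshold for arbitrary exchanges of $r$ nodes also remains open.
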